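\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bzero}{\mathbf{0}}

\title{The fixed points of absolute abstraction: an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An absolutely abstract representation has been defined by Orientale Caputo, Seiffert, Frausin and Marsili as the fixed point of a renormalisation group transformation on strings of $n$ binary features. Their main result is that this fixed point is unique and is given by the Hierarchical Feature Model, or by one of its marginals. We prove it by substituting the transformation into itself $n$ times. This erases the initial condition and displays the fixed point, so that neither Perron--Frobenius theory nor an ansatz is needed. At a constant resetting probability, coarse graining reaches the fixed point exactly within $n$ steps. The same formula gives a short proof of convergence when the resetting probability is readjusted at each step to conserve entropy, a case that the original paper asserts without proof.
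\end{abstract}

\bigskip

A representation is abstract to the extent that it does not depend on the particular data it describes. Orientale Caputo {\em et al.}~\cite{source} turn this idea into two renormalisation group (RG) transformations of a distribution over $n$ ordered binary features. One zooms out, acquiring a large scale feature and giving up the finest one. The other zooms in, selecting the objects that have the first feature and resolving a new detail. Their central theoretical result is that each transformation has a unique fixed point at a given entropy. When zooming in, this is the Hierarchical Feature Model (HFM) of Xie and Marsili~\cite{xie}. When zooming out, it is a marginal of the HFM with infinitely many features, and it attracts every initial representation.

Here we derive this result from the fact that both transformations shift the string by one place. After $n$ shifts none of the original features is left. What remains is an explicit function of $n$ numbers, one for each step. If these numbers are equal, the function is the fixed point. If they vary, a conservation law forces each new number to lie between the smallest and the largest of the previous $n$, and they become equal in the limit.

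The paper is organised as follows. Section~\ref{sec:lit} recalls the existing derivation and the origin of the ideas we use, and Section~\ref{sec:frame} fixes the notation. The results are stated and proved in Section~\ref{sec:results}, apart from two short calculations given in the Appendix. Section~\ref{sec:end} compares the two proofs.

\section{Literature review}
\label{sec:lit}

The only earlier derivation we know of is that of Ref.~\cite{source}. It views zooming out as a random walk with resetting on the de Bruijn graph, and obtains uniqueness and convergence from the Perron--Frobenius theorem. To find the fixed point, it computes the image of the HFM, postulates a mixture of the HFM and the uniform distribution, and matches coefficients. A further equation identifies this mixture as a marginal. For zooming in, uniqueness is referred to non-linear Perron--Frobenius theory~\cite{lemmens}. These arguments keep the parameter of the transformation constant. Conserving entropy makes the parameter depend on the current distribution, and convergence in that case is stated in~\cite{source} but not proved.

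Decomposing a process according to the time of its last reset is a standard device~\cite{evans}. For a general Markov chain with constant resetting probability, the resulting expansion appears in Avrachenkov {\em et al.}~\cite[proof of Corollary~2.1]{avrachenkov}. It is also well known that $n$ moves on a de Bruijn graph erase the starting vertex; Rhodes {\em et al.}~\cite{rhodes} build on this fact, and Ayyer and Strehl~\cite{ayyer} solve a related family of chains. Our first step combines these two observations.

The treatment of constant entropy also draws on known ideas. The entropy comparison below is an instance of Schur concavity, with strictness supplied by the relative entropy, as in the refinement of Ho and Verd\'u~\cite{ho}. The convergence argument is the one used for iterated means~\cite{borwein} and for the renewal theorem of Erd\H{o}s, Feller and Pollard~\cite{efp}: a term can approach the upper limit of the sequence only if its predecessors do. Our contribution is to see that the RG transformations have the structure these arguments require. We prove directly the forms that we use.

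\section{The framework}
\label{sec:frame}

Following~\cite{source}, a representation is a probability distribution $p$ on strings $\bs=(s_1,\ldots,s_n)\in\{0,1\}^n$, and its coding cost is the entropy $H[p]=\langle-\log_2p\rangle_p$, where $\langle\cdot\rangle_p$ is the average under $p$. We shall use Gibbs' inequality~\cite[Theorem~2.6.3]{cover}, which states that $H[p]<\langle-\log_2p'\rangle_p$ for every distribution $p'\neq p$.

The level of detail of a string is $m_{\bs}=\max\{i:s_i=1\}$, with $m_{\bzero}=0$. The HFM with parameter $g$ is
\begin{equation}
\label{eq:HFM}
h_n(\bs)=\frac{e^{-gm_{\bs}}}{Z_n},\qquad Z_n=\sum_{\bs}e^{-gm_{\bs}}\,.
\end{equation}
Ref.~\cite{source} takes $g\ge0$, although the formula makes sense for all real $g$.

For $0\le k\le n$, let $u_k$ be the distribution of $k$ independent fair bits followed by zeros:
\begin{equation}
\label{eq:uk}
u_k(\bs)=\begin{cases}2^{-k}&\hbox{if }m_{\bs}\le k,\\ 0&\hbox{otherwise.}\end{cases}
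\end{equation}
Thus $u_0$ is concentrated on the featureless state $\bzero$ and $u_n$ is uniform. The $u_k$ are linearly independent, because their supports are strictly nested.

\section{Renormalization transformations}
\label{sec:results}

Each transformation has one parameter, which is either kept constant or chosen at every step so as to conserve the entropy. We consider both versions.

\subsection{Zooming out}
\label{sec:out}

The transformation $\Re_\uparrow$ consists of two operations\footnote{Ref.~\cite{source} discards the last feature after resetting. The outcome is the same in either order.}:
\begin{enumerate}
\item Replace $(s_1,\ldots,s_n)$ by $(s_0,s_1,\ldots,s_{n-1})$, where $s_0$ is an independent fair bit. We write $S$ for the linear map this induces on distributions.
\item With probability $\alpha\in[0,1]$, reset the string to $\bzero$.
\end{enumerate}
With $\xi=1-\alpha$, it therefore reads
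\begin{equation}
\label{eq:out}
\Re_\uparrow[p]=(1-\xi)\,u_0+\xi\,Sp\,.
\end{equation}
For every $p$ there is at least one $\alpha$ that conserves the entropy (see Appendix~\ref{app:alpha}). If there are several, we allow any choice among them. We shall prove the following.
\begin{description}
\item[A)] At constant $\alpha$, every initial distribution is mapped after $n$ steps to
\begin{equation}
\label{eq:closed}
p^*_\alpha(\bs)=\frac{2\alpha}{1+\alpha}\left(\frac{1-\alpha}{2}\right)^{m_{\bs}}+\frac{1-\alpha}{1+\alpha}\left(\frac{1-\alpha}{2}\right)^{n},
\end{equation}
which is the unique fixed point. With\footnote{The endpoint $\alpha=1$ is read as $g=+\infty$, with $0^0=1$.} $\alpha=1-2e^{-g}$, it is the marginal of an infinite HFM:
\begin{equation}
\label{eq:marginal}
p^*_\alpha(s_1,\ldots,s_n)=\lim_{N\to\infty}\sum_{s_{n+1},\ldots,s_N}h_N(s_1,\ldots,s_N)\,.
\end{equation}
\item[B)] For each $H_0\in[0,n]$, exactly one of the $p^*_\alpha$ has entropy $H_0$. It is the unique fixed point of the entropy conserving transformation at that entropy, and every trajectory that starts with entropy $H_0$ converges to it.
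\end{description}

\paragraph*{Solving the recursion}
Let $p_0,p_1,\ldots$ be a trajectory in which the step from $p_{t-1}$ to $p_t$ uses an arbitrary value $\xi_t$. Since $S^k$ fills the first $k$ places with fresh bits, we have $S^ku_0=u_k$ for $k\le n$, and $S^np=u_n$ for every $p$. Applying Eq.~(\ref{eq:out}) to the last $n$ steps then gives
\begin{equation}
\label{eq:solution}
p_t=P_{(\xi_t,\xi_{t-1},\ldots,\xi_{t-n+1})}\qquad(t\ge n),
\end{equation}
where, for a vector $\ba=(a_1,\ldots,a_n)$ with partial products $x_k=a_1\cdots a_k$ and $x_0=1$,
\begin{equation}
\label{eq:Pa}
P_{\ba}=\sum_{k=0}^{n-1}(x_k-x_{k+1})\,u_k+x_nu_n
=u_0+\sum_{k=1}^{n}x_k\,(u_k-u_{k-1})\,.
\end{equation}

When $\alpha$ is constant, this says that for all $t\ge n$, whatever $p_0$ is, $p_t$ equals
\begin{equation}
\label{eq:mixture}
p^*_\alpha=\alpha\sum_{k=0}^{n-1}\xi^ku_k+\xi^nu_n\,.
\end{equation}
This is a fixed point because $p_{n+1}=p_n$. It is the only one because a fixed point equals its own $n^{\rm th}$ iterate. Eqs.~(\ref{eq:closed}) and~(\ref{eq:marginal}) follow from Eq.~(\ref{eq:mixture}) by summing a geometric series (see Appendix~\ref{app:sums}), which proves {\bf A)}.

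\paragraph*{Comparing entropies}
For two vectors with positive entries, write $\ba\prec\bb$ if $\ba\neq\bb$ and $a_1\cdots a_k\le b_1\cdots b_k$ for all $k$. Suppose that $\ba\prec\bb$ in $(0,1]^n$ and let $E=-\log_2P_{\bb}$. Since $P_{\bb}$ is a mixture of the $u_k$ with positive weight on $u_n$, $E$ is a finite, non-decreasing function of $m_{\bs}$. Hence $\langle E\rangle_{u_k}\ge\langle E\rangle_{u_{k-1}}$, and
\begin{equation}
\label{eq:monotone}
H[P_{\ba}]<\langle E\rangle_{P_{\ba}}\le\langle E\rangle_{P_{\bb}}=H[P_{\bb}]\,.
\end{equation}
The first step is Gibbs' inequality, as $P_{\ba}\neq P_{\bb}$ by linear independence of the $u_k$. The second holds term by term in the last expression of Eq.~(\ref{eq:Pa}).

Applied to constant vectors, Eq.~(\ref{eq:monotone}) shows that the continuous function $H[p^*_\alpha]$ decreases strictly from $n$ to $0$ as $\alpha$ goes from $0$ to $1$. By {\bf A)}, the fixed points are exactly the $p^*_\alpha$, so there is one for each entropy.

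\paragraph*{Convergence at constant entropy}
It remains to prove convergence in {\bf B)}. We isolate the argument, because it also applies to zooming in.
\begin{quote}
{\bf Lemma.} Let $F$ be continuous on $(0,L]^n$, with $F(\ba)<F(\bb)$ whenever $\ba\prec\bb$. If $\xi_t\in(0,L]$ and $F(\xi_t,\ldots,\xi_{t-n+1})$ is constant for $t\ge t_0$, then $\xi_t$ has a positive limit.
\end{quote}
To prove it, consider numbers in $(0,L]$ that satisfy
\begin{equation}
\label{eq:windows}
F(a_0,\ldots,a_{n-1})=F(a_1,\ldots,a_n)\,.
\end{equation}
The $k^{\rm th}$ partial products of the two arguments are in the ratio $a_0/a_k$. If $a_0$ is the largest or the smallest of $a_0,\ldots,a_n$, the two arguments are therefore either equal or related by $\prec$, and Eq.~(\ref{eq:windows}) excludes the latter. So {\em $a_0$ can be the largest or the smallest only if $a_0=a_1=\cdots=a_n$.}

In particular, for $t\ge t_0$, $\xi_{t+1}$ cannot fall below $\mu_t=\min(\xi_t,\ldots,\xi_{t-n+1})$, so $\mu_t$ is non-decreasing. Now let $M=\limsup\xi_t$, and choose a subsequence along which $(\xi_{t+1},\xi_t,\ldots,\xi_{t-n+1})$ tends to a vector $(a_0,\ldots,a_n)$ with $a_0=M$. Its entries lie in $[\mu_{t_0},M]$ and satisfy Eq.~(\ref{eq:windows}) by continuity, so they all equal $M$. The monotone sequence $\mu_t$ thus tends to $M$. Since $\xi_t\ge\mu_t$, also $\xi_t\to M$, and the Lemma is proved.

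Consider now an entropy conserving trajectory with $H_0>0$. All the $\xi_t$ are positive, since $\xi_t=0$ would give $p_t=u_0$. By Eqs.~(\ref{eq:solution}) and~(\ref{eq:monotone}), the Lemma applies with $F(\ba)=H[P_{\ba}]$ and $L=1$. Hence $\xi_t$ converges, and by Eq.~(\ref{eq:solution}) $p_t$ tends to some $p^*_\alpha$, which has entropy $H_0$ by continuity. If instead $H_0=0$, the first step must have $\xi=0$, because it gives $s_1=1$ with probability $\xi/2$. The fixed point $u_0$ is then reached at once. This proves {\bf B)}.

\subsection{Zooming in}
\label{sec:in}

The transformation $\Re_\downarrow$ acts on distributions with $p(s_1=1)>0$ as follows:
\begin{enumerate}
\item Condition on $s_1=1$ and delete this feature, leaving a string $\sigma$ of $n-1$ bits.
\item With probability $1-q$, append a $0$ to $\sigma$. With probability $q$, redraw $\sigma$ uniformly and append a $1$.
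\end{enumerate}
Thus $p'=\Re_\downarrow[p]$ is given by
\begin{equation}
\label{eq:in}
p'(\sigma,1)=q\,2^{1-n},\qquad p'(\sigma,0)=c\,p(1,\sigma),\qquad c=\frac{1-q}{p(s_1=1)}\,.
\end{equation}
The results in this direction are the following.
\begin{description}
\item[C)] At constant $q\in(0,1)$, the unique fixed point is the HFM with $h_n(s_n=1)=q$, and every trajectory converges to it. The range $g\ge0$ corresponds to $q\le1/2$.
\item[D)] For each $H_0\in(0,n]$, the entropy conserving transformation with $q\le1/2$ has a unique fixed point of entropy $H_0$, which is an HFM with $g\ge0$.
\end{description}

Again we solve the recursion. For $q>0$ it can be iterated indefinitely, since $p'(1,\ldots,1)>0$. Let $c_t$ be the value of $c$ in step $t$. The level of detail of $(1,\sigma)$ exceeds that of $(\sigma,0)$ by one, so induction on $k$ in Eq.~(\ref{eq:in}) gives
\begin{equation}
\label{eq:solutionin}
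p_t(\bs)=q\,2^{1-n}\,c_tc_{t-1}\cdots c_{t-k+1}\qquad\hbox{if }m_{\bs}=n-k\hbox{ and }t>k\,.
\end{equation}
At a fixed point all the $c_t$ are equal, so $p(\bs)\propto c^{-m_{\bs}}$. This is the HFM with $e^g=c$. Conversely, the HFM is constant on the strings $(\sigma,1)$ and obeys $h_n(\sigma,0)=e^gh_n(1,\sigma)$, so it is a fixed point for
\begin{equation}
\label{eq:qg}
q=h_n(s_n=1)=\frac{2^{n-1}}{\sum_{\bs}e^{g(n-m_{\bs})}}\,.
\end{equation}
As $g$ runs over the real line, this expression decreases strictly from $1$ to $0$, passing through $1/2$ at $g=0$. Hence each $q\in(0,1)$ has exactly one fixed point.

For convergence, sum Eq.~(\ref{eq:solutionin}) over $\bs$. For $t>n$ this gives
\begin{equation}
F(c_t,\ldots,c_{t-n+1})=\frac{2^{n-1}}{q},\qquad\hbox{where}\quad F(\ba)=\sum_{\bs}a_1\cdots a_{n-m_{\bs}}\,.
\end{equation}
Every partial product occurs in $F$ with a positive coefficient. So $F$ increases strictly under $\prec$, and $0<c_t\le2^{n-1}/q$ for $t>n$. By the Lemma $c_t$ has a positive limit, and by Eq.~(\ref{eq:solutionin}) $p_t$ tends to the HFM with $h_n(s_n=1)=q$. This proves {\bf C)}.

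There is no fixed point with $q=0$, since Eq.~(\ref{eq:solutionin}) would make it vanish identically. The fixed points with $q\le1/2$ are therefore the HFMs with $g\ge0$. Differentiating $H[h_n]=(g\langle m_{\bs}\rangle_{h_n}+\ln Z_n)/\ln2$ yields
\begin{equation}
\label{eq:dHdg}
\frac{d}{dg}H[h_n]=-\frac{g}{\ln2}\,{\rm Var}_{h_n}(m_{\bs})\,,
\end{equation}
so their entropy decreases strictly, from $n$ at $g=0$ to $0$ as $g\to\infty$. This proves {\bf D)}.

\subsection{Significance of the results}

We comment on the form of the fixed point and on the scope of statement {\bf D)}.

\paragraph*{Why the HFM appears}
The index $k$ in Eq.~(\ref{eq:mixture}) is the time since the last reset, truncated at $n$. The bits drawn since that reset are fair and all the others are zero. The exponential dependence of the HFM on the level of detail thus comes from the geometric law of this waiting time. The critical point $g=\ln2$ of the HFM~\cite{xie} is the point at which resets cease.

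\paragraph*{The range of $q$}
The condition $q\le1/2$ is the condition $g\ge0$ of Ref.~\cite{source}. By Eq.~(\ref{eq:dHdg}), the entropy of the HFM also decreases as $g$ goes from $0$ to $-\infty$. It tends to $n-1$, the entropy of the fixed point for $q=1$. The condition is therefore automatic for $H_0<n-1$. For $n-1\le H_0<n$ it is necessary, as there is a second fixed point with $q>1/2$.

\paragraph*{Zooming in at constant entropy}
Like its counterpart in~\cite{source}, statement {\bf D)} concerns fixed points. It cannot be extended to convergence from every initial distribution, because an entropy conserving step need not exist. Indeed, for $n\ge2$ and small $\epsilon>0$, the entropy of $p=(1-\epsilon)u_0+\epsilon u_n$ is close to zero. Yet $\sigma$ is uniform given $s_1=1$, so $H[\Re_\downarrow[p]]\ge n-1$ for every $q$.

\section{Discussion}
\label{sec:end}

In Ref.~\cite{source}, the uniqueness of each fixed point and its form are separate problems, the first settled by Perron--Frobenius theory and the second by testing a candidate. Here both are read off the solution of the recursion, Eq.~(\ref{eq:solution}) in one direction and Eq.~(\ref{eq:solutionin}) in the other. This removes the linear and non-linear Perron--Frobenius theorems, the check of their hypotheses, the computation of $\Re_\uparrow[h_n]$ and the matching of coefficients. The comparison~(\ref{eq:monotone}) and the Lemma then supply the passage from constant $\alpha$ to constant entropy, at the cost of Gibbs' inequality and one convergent subsequence.

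At constant $\alpha$ the limit of infinitely many RG steps is attained after $n$ of them. At constant entropy our argument gives convergence but no rate. Whether trained neural networks follow these transformations is an empirical question, for which we refer to the experiments of~\cite{source}.

\appendix

\section{Details of analytical calculations}

This Appendix contains the two calculations deferred from Section~\ref{sec:results}.

\subsection{Solutions of the entropy constraint}
\label{app:alpha}

Discarding $s_n$ removes at most one bit of entropy and adding $s_0$ contributes exactly one, so $H[Sp]\ge H[p]\ge0=H[u_0]$. By continuity, some $\alpha\in[0,1]$ in Eq.~(\ref{eq:out}) conserves the entropy.

The solution need not be unique\footnote{If $n=3$ and $p$ is uniform on the strings with $s_1=1$, both $\alpha=0$ and $\alpha=1/2$ give an entropy of two bits.}, but it is once $p=P_{\ba}$ with $\ba\in(0,1]^n$. In that case the image of $p$ is $P_{(\xi,a_1,\ldots,a_{n-1})}$, whose entropy increases strictly with $\xi$ by Eq.~(\ref{eq:monotone}). As $\alpha=1$ is forced at zero entropy, there is no ambiguity after $n$ steps, nor at any fixed point.

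When zooming in, let $\tilde p(\sigma)=p(\sigma|s_1=1)$. Then
\begin{equation}
H[\Re_\downarrow[p]]=-q\log_2q-(1-q)\log_2(1-q)+q(n-1)+(1-q)H[\tilde p]\,.
\end{equation}
Since $H[\tilde p]\le n-1$, this increases strictly on $0\le q\le1/2$, and the constraint has at most one solution in that range.

\subsection{Proof of Eqs.~(\ref{eq:closed}) and~(\ref{eq:marginal})}
\label{app:sums}

Let $r=\xi/2=e^{-g}$, so that $\xi^ku_k(\bs)$ equals $r^k$ for $k\ge m_{\bs}$ and vanishes otherwise. Eq.~(\ref{eq:mixture}) becomes
\begin{equation}
p^*_\alpha(\bs)=\alpha\sum_{k=m_{\bs}}^{n-1}r^k+r^n=\frac{\alpha}{1-r}\,(r^{m_{\bs}}-r^n)+r^n\,,
\end{equation}
which is Eq.~(\ref{eq:closed}) because $1-r=(1+\alpha)/2$.

On strings of length $N\ge n$, the same geometric sum writes the HFM as a mixture:
\begin{equation}
Z_Nh_N(\bs)=r^{m_{\bs}}=(1-r)\sum_{k=0}^{N-1}\xi^ku_k(\bs)+\xi^Nu_N(\bs)\,.
\end{equation}
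Summing over $\bs$ gives $Z_N=(1-r)\sum_{k<N}\xi^k+\xi^N$. Hence $(1-r)/Z_N\to1-\xi=\alpha$, including when $\xi=1$. Keeping only the first $n$ features turns $u_k$ into $u_{\min(k,n)}$. In the marginal of $h_N$, each $u_k$ with $k<n$ therefore has weight $(1-r)\xi^k/Z_N\to\alpha\xi^k$, and the remaining weight is on $u_n$. The limit is Eq.~(\ref{eq:mixture}), which proves Eq.~(\ref{eq:marginal}).

\begin{thebibliography}{99}

\bibitem{source}
C.~Orientale Caputo, E.~Seiffert, E.~Frausin and M.~Marsili.
Absolute abstraction: a renormalisation group approach.
arXiv:2407.01656, 2024.

\bibitem{xie}
R.~Xie and M.~Marsili.
A simple probabilistic neural network for machine understanding.
{\em Journal of Statistical Mechanics: Theory and Experiment}, 023403, 2024.

\bibitem{lemmens}
B.~Lemmens and R.~Nussbaum.
{\em Nonlinear Perron--Frobenius Theory}.
Cambridge University Press, 2012.

\bibitem{evans}
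M.~R. Evans, S.~N. Majumdar and G.~Schehr.
Stochastic resetting and applications.
{\em Journal of Physics A}, 53:193001, 2020.

\bibitem{avrachenkov}
K.~Avrachenkov, A.~Piunovskiy and Y.~Zhang.
Hitting times in Markov chains with restart and their application to network centrality.
arXiv:1503.08548, 2015.

\bibitem{rhodes}
J.~Rhodes, A.~Schilling and P.~V. Silva.
Random walks on semaphore codes and delay de Bruijn semigroups.
arXiv:1509.03383, 2015.

\bibitem{ayyer}
A.~Ayyer and V.~Strehl.
Stationary distribution and eigenvalues for a de Bruijn process.
arXiv:1108.5695, 2011.

\bibitem{ho}
S.-W. Ho and S.~Verd\'u.
On the interplay between conditional entropy and error probability.
{\em IEEE Transactions on Information Theory}, 56:5930--5942, 2010.

\bibitem{borwein}
J.~M. Borwein and P.~B. Borwein.
{\em Pi and the AGM}, Chapter~8.
Wiley, 1987.

\bibitem{efp}
P.~Erd\H{o}s, W.~Feller and H.~Pollard.
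A property of power series with positive coefficients.
{\em Bulletin of the American Mathematical Society}, 55:201--204, 1949.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
{\em Elements of Information Theory}, second edition.
Wiley, 2006.

\end{thebibliography}

\end{document}
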